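\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\bf Distribution-free functional estimation in the multivariate partial linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the functional component of a partial linear model observed on a $q$-dimensional grid. A single estimator attains the rate $n^{-2\alpha/(2\alpha+q)}$, with no logarithmic loss, over Besov balls $B^\alpha_{s,t}$ with $\alpha>q/s$, in every dimension and for every joint distribution of the covariates and the errors. No density, moment, symmetry or centering is required. The bound is uniform in the linear coefficients and in the distribution of the covariates, and the estimator is also locally adaptive. We then determine how large the linear component may be. With $p$ covariates, of which at most $k$ are active, the rate above is attainable if and only if $\limsup k/n<1$ and $\log\binom pk=O(n)$. When only the first condition holds, the linear component acts as noise of standard deviation $\tau=\binom pk^{1/(n-k)}$. We prove upper and lower bounds to this effect that agree up to an arbitrarily small power of $\tau$.
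\end{abstract}

\section{Introduction}\label{intro}

We study the multivariate partial linear model
\begin{equation}\label{model}
Y_{\bi}=a+X_{\bi}'\beta+f(U_{\bi})+\xi_{\bi},\qquad U_{\bi}=\bi/m,\quad \bi\in\{0,\ldots,m\}^q,
\end{equation}
with sample size $n=(m+1)^q$. The pairs $(X_{\bi},\xi_{\bi})\in\bR^p\times\bR$ are independent and identically distributed. Their distribution, the intercept $a$ and the vector $\beta$ are unknown. The object of interest is the continuous function $f$, which is separated from the intercept by the condition $\int_{[0,1]^q}f=0$. The dimension $p$ may grow with $n$. The vector $\beta$ has at most $k$ nonzero coordinates, of unrestricted size; $k=p$ gives the model without sparsity. Throughout, $\alpha$ is the smoothness of $f$ and
\[
\gamma=\frac{2\alpha}{2\alpha+q}.
\]

The closest earlier work is Levine (2017), who asked for an estimator in \eqref{model} that adapts to the smoothness of $f$ and is robust to the distributions of $X$ and $\xi$. He applies block thresholding to local medians. His Theorem 3.1 gives the risk bound $n^{-\gamma}$ over the Besov ball $B^\alpha_{s,t}(M)$, with an extra power of $\log n$ when $s<2$, provided that
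\begin{equation}\label{old}
\frac{3d}{2q}>\frac{2\alpha}{2\alpha+q},\qquad d=\min\Big(\alpha-\frac qs,\,1\Big).
\end{equation}
Since $d\le\min(\alpha,1)$, this condition forces $q\le5$, and for $q\ge2$ it forces $\alpha<3q/(4q-6)$. The errors must have a symmetric density that is positive and smooth near zero. The covariates must be elliptical and independent of the errors, and both need a moment of some positive order. The argument uses the density of $X'\beta+\xi$, so its constants depend on $\beta$ and on the scale of $X$.

The method of local medians comes from Brown, Cai and Zhou (2008) and Cai and Zhou (2009). They treat $q=1$ without a linear component; they too restrict the smoothness and the error density, and lose a logarithm for $s<2$. Other robust methods include the pointwise M-estimators of Chichignoud and Lederer (2014) and the quantile regression networks of Madrid Padilla, Tansey and Chen (2020), which attain Besov rates up to logarithms. Li and Neykov (2026) obtain minimax rates over general classes for errors of bounded variance. All of these place conditions on the error distribution.

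Linear components of high dimension are studied by M\"uller and van de Geer (2015), Sherwood and Wang (2016), and Yu, Levine and Cheng (2019), under conditions that allow $\beta$ to be estimated consistently. In the last paper, for example, covariates and errors are sub-Gaussian and the risk bound for $f$ contains the term $k\log p/n$. These authors allow the covariates to depend on the argument of $f$. Such dependence is absent from \eqref{model} and is not treated here.

Our first result removes the distributional conditions, the restriction \eqref{old} and the logarithm. One estimator has risk $O(n^{-\gamma})$ for $\alpha>q/s$, in every dimension, under every distribution of $(X,\xi)$. The errors may be discrete or singular, may have no moments and no unique median, and may depend on $X$. The constant does not depend on $a$, $\beta$ or the distribution of $X$, and it is uniform over any tight family of error distributions.

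Our second result identifies the limit of this robustness. For $k<n$ put
\begin{equation}\label{tau}
\tau=\binom pk^{1/(n-k)}.
\end{equation}
If $k\le(1-\eps)n$ and $\tau^{2+\eps}\le n$, the minimax risk lies between constant multiples of $(\tau^2/n)^\gamma$ and $(\tau^{2+\eps}/n)^\gamma$. The upper bound is attained by the same estimator, which does not know $k$ or $\eps$. We deduce that the classical rate is attainable exactly when $\limsup k/n<1$ and $\log\binom pk=O(n)$. In particular, $p=0.99n$ arbitrary covariates with arbitrary coefficients do not affect the rate. We are not aware of earlier results of either kind.

The method replaces local medians by complex exponentials of residuals and recovers $f$ from a phase. Several ingredients are borrowed. Chambers and Heathcote (1981) used the characteristic function of residuals in linear regression. Fanuel and Tyagi (2020) smooth on the unit circle and then unwrap the phase, for modulo-one samples of a Lipschitz function in Gaussian noise. Our preliminary fit is a relative of least median of squares (Rousseeuw, 1984). We analyze it by sample compression (Littlestone and Warmuth, 1986) and a discrete form of the concentration inequality of Esseen (1968). The smoothing step uses piecewise polynomial details as in Alpert (1993), with a penalty of the type in Birg\'e and Massart (2001). The lower bound contains a second moment calculation related to that of Reeves, Xu and Zadik (2019).

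Section \ref{approach} constructs the estimator and Section \ref{adapt} states the results. Section \ref{disc} describes what remains open. The main proofs are in the Appendix.

\section{General approach to estimating $f$}\label{approach}

\subsection{Methodology for handling the linear component and the errors}

Write $\iota=\sqrt{-1}$, $\tilde X_{\bi}=(1,X_{\bi}')'$ and $\tilde\beta=(a,\beta')'$. For a fixed $b\in\bR^{p+1}$, the variables
\[
\rho_{\bi}(b)=\xi_{\bi}+\tilde X_{\bi}'(\tilde\beta-b)
\]
are independent and identically distributed. Let $\varphi_b$ be their characteristic function. For a frequency $\omega\in(0,1]$ define
\[
W_{\bi}(b,\omega)=\exp\{\iota\omega(Y_{\bi}-\tilde X_{\bi}'b)\},\qquad
\lambda(b,\omega)=\omega|\varphi_b(\omega)|.
\]
Then
\begin{equation}\label{key}
\bE\,W_{\bi}(b,\omega)=\varphi_b(\omega)\,e^{\iota\omega f(U_{\bi})}.
\end{equation}
Thus the $W_{\bi}$ follow a regression model with bounded errors. The unknown distribution enters its mean through one complex constant, whose argument is eliminated by the condition $\int f=0$. The number $\lambda(b,\omega)$ measures the strength of the signal. We need a pair $(b,\omega)$ for which it is not too small, and this does not require $b$ to be close to $\tilde\beta$.

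For each integer $L$ with $2\le L\le\log n$, split the indices into three sets. The set $I_3$ contains the $\bi$ all of whose coordinates are $0$ modulo $L$, the set $I_2$ those all of whose coordinates are $1$ modulo $L$, and $I_1$ the rest. For large $n$,
\begin{equation}\label{sizes}
n(2L)^{-q}\le|I_2|,\ |I_3|\le 2n/L.
\end{equation}
Steps 1--4 below are carried out for every $L$. Ties are broken by a fixed ordering. For the finitely many $n$ at which the construction is not defined, the estimator is zero.

\medskip\noindent{\bf Step 1.} Let $K\in\{1,\ldots,n\}$. Consider all triples $(S,T,e)$ with $S\subset\{1,\ldots,p\}$, $T\subset I_1$, $|T|\le|S|+1$ and $e\in\{-1,1\}^T$. Among vectors supported on the intercept and $S$, let $b$ be the least squares solution of minimum norm of
\[
Y_{\bi}-\tilde X_{\bi}'b=Ke_{\bi},\qquad \bi\in T,
\]
with $b=0$ if $T$ is empty. Call the triple \emph{admissible} if $|Y_{\bi}-\tilde X_{\bi}'b|>K$ for at most $n/L$ indices in $I_1$. Let $b_K$ be the vector of an admissible triple with the smallest $|S|$, and put $b_K=0$ if there is none.

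\medskip\noindent{\bf Step 2.} Let $(\hat b_L,\hat\omega_L)$ maximize
\[
\omega\,\Big|\frac1{|I_2|}\sum_{\bi\in I_2}W_{\bi}(b,\omega)\Big|
\quad\text{over } b\in\{b_1,\ldots,b_n\},\ \ \omega\in\{1/n,2/n,\ldots,1\},
\]
and let $\hat\lambda_L$ be the maximum.

\subsection{Multiscale procedure for the transformed model}

The design points with indices in $I_3$ form the grid $h\bZ^q\cap[0,1]^q$, where $h=L/m$. Put $N=h^{-q}$. Fix an integer $r\ge0$; a \emph{polynomial} will mean one of degree at most $r$ in each variable. Let $\cD_j$ be the partition of $[0,1]^q$ into $2^{jq}$ dyadic cubes. Given values $W=(W_{\bi})_{\bi\in I_3}$ and a dyadic cube $Q$, let $\Pi_QW$ be the least squares polynomial fit to the values in $Q$, extended by zero outside $Q$. The detail on $Q$ is
\[
D_QW=\sum_{Q'\text{ child of }Q}\Pi_{Q'}W-\Pi_QW.
\]
These operators act on a function through its values on the grid.

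\begin{lem}\label{ls}
There are constants $C_0,C_1,C$, depending only on $q$ and $r$, with the following properties. Let $J$ be the largest integer with $2^{-J}\ge C_0h$, and put $\sigma_j^2=C_12^{jq}/N$. For $Q\in\cD_j$ with $j\le J$, the fit is unique and $\|\Pi_Qg\|_\infty\le C\sup_Q|g|$. If the $\zeta_{\bi}$ are independent centered complex variables with $|\zeta_{\bi}|\le2$, then $\bE\|\Pi_{[0,1]^q}\zeta\|_\infty^2\le C/N$ and
\[
\bE\exp\big(\|D_Q\zeta\|_\infty^2/\sigma_j^2\big)\le e,\qquad Q\in\cD_j,\ j<J.
\]
\end{lem}

\begin{proof}
By equivalence of norms, the gradient of a polynomial $P$ on $Q$ is at most $C2^j\sup_Q|P|$. Hence $|P|\ge\frac12\sup_Q|P|$ on a subcube of side $c2^{-j}$. If $C_0\ge2/c$, the number $N_Q$ of grid points in $Q$ is of order $N2^{-jq}$, and the subcube contains a fixed fraction of them. Therefore
\[
\sup_Q|P|^2\le CN_Q^{-1}\sum_{\bi\in I_3:\,U_{\bi}\in Q}|P(U_{\bi})|^2.
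\]
So the empirical inner product on $Q$ is nondegenerate, and an orthonormal polynomial basis for it is bounded by $C$ on $Q$. This gives the first claim. By Hoeffding's inequality, each coefficient of $\Pi_Q\zeta$ in this basis has sub-Gaussian norm at most $CN_Q^{-1/2}$. The other claims follow, since only a bounded number of coefficients is involved.
\end{proof}

In the next two steps $W_{\bi}=W_{\bi}(\hat b_L,\hat\omega_L)$ for $\bi\in I_3$.

\medskip\noindent{\bf Step 3.} For $0\le j<J$, let $\hat A_j\subset\cD_j$ maximize
\[
\sum_{Q\in A}\|D_QW\|_\infty^2-\pen_j(A),\qquad
\pen_j(A)=24\sigma_j^2|A|\log\frac{e2^{jq}}{|A|},
\]
where $\pen_j(\emptyset)=0$. The maximizer is found by sorting the details. Set
\begin{equation}\label{ghat}
\hat g=\Pi_{[0,1]^q}W+\sum_{j=0}^{J-1}\sum_{Q\in\hat A_j}D_QW.
\end{equation}

\medskip\noindent{\bf Step 4.} Let $h_0=1/\lceil\log n\rceil$. At each node of $h_0\bZ^q\cap[0,1]^q$, average the $W_{\bi}$, $\bi\in I_3$, whose design points are within $h_0$ of the node in the maximum norm. Let $\tilde g$ be the multilinear interpolant of these averages. If $\tilde g$ has a zero, put $\hat f^{(L)}=0$. Otherwise $\tilde g$ has a continuous argument $\tilde\vartheta$ on the cube, and we define
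\[
\hat\vartheta=\tilde\vartheta+\Arg(\hat g/\tilde g),\qquad
\hat f^{(L)}=\frac1{\hat\omega_L}\Big(\hat\vartheta-\int_{[0,1]^q}\hat\vartheta\Big)\ \text{ truncated to }[-n,n].
\]
Here $\Arg$ takes values in $(-\pi,\pi]$, and $\Arg0=0$.

\medskip
The final estimator is
\begin{equation}\label{est}
\hat f_n=\hat f^{(\hat L)},\qquad\text{where $\hat L$ maximizes }2^{-L}\hat\lambda_L.
\end{equation}
Apart from the data, it depends only on $r$, which plays the role of the regularity of a wavelet basis.

\section{Adaptivity and optimality of the procedure}\label{adapt}

Let $1\le s,t\le\infty$ and $0<\alpha<r+1$. Let $\Omega(g,\delta)_s$ be the modulus of smoothness of order $r+1$ of $g$ in $L_s[0,1]^q$. The Besov norm is
\[
\|g\|_{B^\alpha_{s,t}}=\|g\|_s+\big\|\big(2^{j\alpha}\Omega(g,2^{-j})_s\big)_{j\ge0}\big\|_{\ell_t}.
\]
We write $B^\alpha_{s,t}(M)$ for the set of real continuous $f$ with $\int f=0$ and norm at most $M$. No periodicity is assumed. Note that $B^\alpha_{s,t}(M)\subset B^\alpha_{s,\infty}(M)$. We use two standard facts, valid also for complex functions.

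\begin{enumerate}
\item[(B1)] If $\alpha>q/s$, then $B^\alpha_{s,\infty}$ is a Banach space that embeds continuously in a H\"older space of positive exponent, and its norm satisfies $\|g_1g_2\|\le C\|g_1\|\,\|g_2\|$. See Triebel (1983, Sections 2.7.1 and 2.8.3) for $\bR^q$, and DeVore and Sharpley (1993) for extension from the cube.
\item[(B2)] If $e_Q$ is the error of best polynomial approximation to $g$ in $L_s(Q)$, then $\|(e_Q)_{Q\in\cD_j}\|_{\ell_s}\le C\,\Omega(g,2^{-j})_s$. See DeVore and Popov (1988).
\end{enumerate}

Let $\cT$ be a tight family of distributions on $\bR$, so that $\sup_{P\in\cT}P(|\xi|>R)\to0$ as $R\to\infty$. Any single distribution forms such a family. For $0\le k\le p$, the nuisance class $\cN(p,k,\cT)$ consists of all $a\in\bR$, all $\beta\in\bR^p$ with at most $k$ nonzero coordinates, and all distributions of $(X,\xi)$ whose $\xi$-marginal belongs to $\cT$. Our only assumption concerns the size of the linear component. Fix $\eps\in(0,1)$ and recall \eqref{tau}.

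\begin{asm}\label{size}
$k\le(1-\eps)n$ and $\tau^{2+\eps}\le n$.
\end{asm}

\begin{thm}\label{global}
Let $q\ge1$, $1\le s,t\le\infty$ and $q/s<\alpha<r+1$. Under Assumption \ref{size}, the estimator \eqref{est} satisfies
\[
\sup_{\cN(p,k,\cT)}\ \sup_{f\in B^\alpha_{s,t}(M)}\bE\,\|\hat f_n-f\|_2^2\le C\Big(\frac{\tau^{2+\eps}}n\Big)^{2\alpha/(2\alpha+q)},
\]
where $C$ depends only on $q,r,\alpha,s,M,\eps$ and $\cT$. In particular, if $p\le(1-\eps)n$, the risk is at most $Cn^{-2\alpha/(2\alpha+q)}$ uniformly over all $\beta\in\bR^p$.
\end{thm}

The last assertion is the case $k=p$, for which $\tau=1$. The error class of Levine (2017) is tight because of its moment bound, and \eqref{old} implies $\alpha>q/s$. Theorem \ref{global} therefore covers every case of his Theorem 3.1.

\begin{rem}
The smoothness range cannot be extended to $\alpha<q/s$. In that case a smooth bump of height one and integral zero has Besov norm tending to zero with its width. Subtract multiples of narrow bumps, one at each design point, from a fixed small smooth function. For every $n$, this gives a member of the ball that vanishes on the grid and has $L_2$ norm bounded away from zero.
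\end{rem}

The same estimator is locally adaptive. Recall that a H\"older ball of exponent $\alpha$ is contained in a ball of $B^\alpha_{\infty,\infty}$.

\begin{thm}\label{local}
Let $0<\alpha<r+1$. Under Assumption \ref{size},
\[
\sup_{\cN(p,k,\cT)}\ \sup_{f\in B^\alpha_{\infty,\infty}(M)}\ \sup_{u\in[0,1]^q}\bE\,\big(\hat f_n(u)-f(u)\big)^2\le C\Big(\frac{\tau^{2+\eps}\log n}n\Big)^{2\alpha/(2\alpha+q)},
\]
where $C$ depends only on $q,r,\alpha,M,\eps$ and $\cT$.
\end{thm}

For bounded $\tau$ this is the usual adaptive pointwise rate (Lepski, 1990). Theorem 3.2 of Levine (2017) states that rate for $\alpha>q/6$ and interior points.

The next theorem shows that the dependence on $p$ and $k$ is intrinsic, even when the distributions are known and Gaussian.

\begin{thm}\label{lower}
Let $a=0$, and let $X\sim N(0,I_p)$ and $\xi\sim N(0,1)$ be independent. For $q/s<\alpha<r+1$ and $M>0$ put
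\[
R_n^G=\inf_{\hat f}\ \sup_{\|\beta\|_0\le k}\ \sup_{f\in B^\alpha_{s,t}(M)}\bE\,\|\hat f-f\|_2^2.
\]
There are constants $c,c_\eps>0$, not depending on $n$, $p$ or $k$, such that
\begin{enumerate}
\item[(a)] $R_n^G\ge c\,\{1+(n-k)_+\}^{-\gamma}$ for all $k\le p$;
\item[(b)] $R_n^G\ge c_\eps\min(1,\tau^2/n)^\gamma$ if also $k\le(1-\eps)n$.
\end{enumerate}
\end{thm}

\begin{cor}\label{threshold}
Let $q/s<\alpha<r+1$, let $\cT$ be tight and contain $N(0,1)$, and let $k\le p$ depend on $n$. Let $R_n$ be the minimax risk over $\cN(p,k,\cT)$ and $B^\alpha_{s,t}(M)$.
\begin{enumerate}
\item[(i)] $R_n=O(n^{-\gamma})$ if and only if $\limsup k/n<1$ and $\log\binom pk=O(n)$.
\item[(ii)] Suppose that $\limsup k/n<1$ and $\log\tau/\log n\to\chi$. If $\chi<1/2$, then $R_n=n^{-(1-2\chi)\gamma+o(1)}$. If $\chi>1/2$, then $R_n$ is bounded away from zero.
\end{enumerate}
The rates of convergence in (i) and (ii) are attained by $\hat f_n$.
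\end{cor}

For example, $k\sim n/4$ and $p\sim n^{3/2}$ give $\chi=1/6$ and $R_n=n^{-2\gamma/3+o(1)}$. Here $f$ is estimable at a polynomial rate although $k\log(p/k)/n\to\infty$.

\section{Discussion and further research}\label{disc}

For bounded $\tau$ our upper and lower bounds agree up to constants. For $\tau\to\infty$ they determine the exponent of the minimax risk, but they differ by the factor $\tau^{\eps\gamma}$. We do not know for which error distributions this factor can be removed. We also make no claim about the best constant or rate for an individual non-Gaussian distribution.

Step 1 is an exhaustive search. Its cost is polynomial in $n$ for fixed $p$, but not when $p$ grows, and it would be useful to know how much of Theorem \ref{global} can be attained in polynomial time. The step is needed only for uniformity in the linear component. If the distribution of $X'\beta+\xi$ is fixed, one may regard this sum as the error, apply the theorem with $p=k=0$, and ignore the covariates.

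Finally, \eqref{key} uses the fact that the distribution of $(X_{\bi},\xi_{\bi})$ does not vary with $U_{\bi}$. If it may vary freely, $f$ is not identifiable. Finding weak conditions on this variation under which the rates persist is a natural next problem.

\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $p$, $k$ or $L$. For the upper bounds we may assume that $n$ exceeds any given constant, because $|\hat f_n|\le n$ and $\tau\ge1$. By (B1), the functions in the ball are equicontinuous and bounded by a constant $M_0$.

The first proposition shows that Step 1 produces a usable candidate.

\begin{prop}\label{candidate}
Let Assumption \ref{size} hold and put $L_0=\lceil60/\eps^2\rceil$. There is $c_0>0$ such that, with probability at least $1-2e^{-cn}$, one of the pairs $(b,\omega)$ considered in Step 2 for $L=L_0$ satisfies
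\[
\omega\|f\|_\infty\le1,\qquad\lambda(b,\omega)\ge\lambda_0:=c_0\tau^{-1-\eps/4}.
\]
\end{prop}

\begin{proof}
Choose $R>0$ so that $\bP(|\xi|>R)\le1/(2L_0)$ throughout $\cT$, and let $K=\lceil R+M_0\rceil$. We show that $b_K$ has the required property.

\emph{Existence of an admissible triple.} By Hoeffding's inequality, with probability at least $1-\exp\{-n/(2L_0^2)\}$ at most $n/L_0$ errors exceed $R$ in modulus. Assume this event. Let $S$ be the support of $\beta$, and restrict all vectors to the intercept and $S$. The polyhedron
\[
\{b:\ |Y_{\bi}-\tilde X_{\bi}'b|\le K\text{ for all }\bi\in I_1\text{ with }|\xi_{\bi}|\le R\}
\]
contains $\tilde\beta$. By the Kuhn--Tucker conditions, its point of minimum norm lies in the span of the $\tilde X_{\bi}$ whose constraints are active there. Choose a basis of this span from these vectors, and let $T$ be its index set. Then $|T|\le|S|+1$, and the point is the minimum norm solution of the active equations indexed by $T$. Hence there is an admissible triple with $|S|\le k$. The triple defining $b_K$ therefore also has $|S|\le k$.

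\emph{Concentration of the residuals.} For nonrandom $b$ put $\eta(b)=\bP(|\rho_{\bi}(b)|\le2K)$. Let
\[
n_0=(1-\eps/10)(n-k),\qquad\eta_0=\Big\{24^n\binom pk\Big\}^{-1/n_0}.
\]
Fix a triple with $|S|\le k$. Its vector $b$ is determined by the observations in $T$. Given those observations, the $\rho_{\bi}(b)$ with $\bi\notin T$ are independent, and each lies in $[-2K,2K]$ with probability $\eta(b)$. If the triple is admissible, then by \eqref{sizes} and $\|f\|_\infty\le K$ the number that do so is at least
\[
|I_1|-n/L_0-(k+1)\ge n-k-6n/L_0\ge n_0.
\]
So the probability that the triple is admissible and $\eta(b)<\eta_0$ is at most $2^n\eta_0^{n_0}$. There are at most $2^k\binom pk$ choices of $S$ and $3^n$ choices of $(T,e)$. The probability that this happens for some triple is thus at most $12^n\binom pk\eta_0^{n_0}=2^{-n}$.

Put $\kappa=1+\eps/9\ge(1-\eps/10)^{-1}$. With the probability stated in the proposition, we now have
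\[
\eta(b_K)\ge\eta_0\ge c\tau^{-\kappa}\ge cn^{-1/2}.
\]

\emph{Choice of the frequency.} Write $b=b_K$ and $F=\lfloor n/(2K)\rfloor$. The Fej\'er kernel
\[
\frac1F\sum_{|l|<F}\Big(1-\frac{|l|}F\Big)\cos\frac{lx}n
\]
is nonnegative, and it is at least $\cos1>1/2$ for $|x|\le2K$. Let $\lambda=\max_{1\le l<F}\lambda(b,l/n)$. Since $|\varphi_b|\le1$, we have $|\varphi_b(l/n)|\le(\lambda n/l)^{1/\kappa}$. Integrating the kernel against the distribution with characteristic function $\varphi_b$ gives
\[
\frac{\eta_0}2\le\frac1F+\frac2F\sum_{l=1}^{F-1}\Big(\frac{\lambda n}l\Big)^{1/\kappa}\le\frac1F+C\lambda^{1/\kappa}.
\]
For large $n$ we have $1/F\le\eta_0/4$, so $\lambda\ge c\tau^{-\kappa^2}$. Finally, $\kappa^2\le1+\eps/4$, and every frequency used is at most $1/(2K)$.
\end{proof}

The next three results concern Step 3. For a continuous $g$, let $E_Q$ be the error of best uniform polynomial approximation to $g$ on $Q$.

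\begin{lem}\label{approx}
If $q/s<\alpha<r+1$, then $\|(E_Q)_{Q\in\cD_j}\|_{\ell_s}\le C2^{j(q/s-\alpha)}\|g\|_{B^\alpha_{s,\infty}}$.
\end{lem}

\begin{proof}
Let $P_Q$ attain the error $e_Q$ in (B2). If $Q'$ is a child of $Q\in\cD_l$, equivalence of norms gives
\[
\sup_{Q'}|P_{Q'}-P_Q|\le C2^{lq/s}(e_{Q'}+e_Q)\le C2^{lq/s}e_Q.
\]
The piecewise approximations converge to $g$ in $L_s$. Telescoping therefore gives, for $Q\in\cD_j$,
\[
E_Q\le C\sum_{l\ge j}2^{lq/s}\max_{Q'\in\cD_l,\ Q'\subset Q}e_{Q'}.
\]
Take the $\ell_s$ norm over $Q$, apply (B2), and sum the geometric series in $l$.
\end{proof}

From here to the end of the proof of Proposition \ref{smooth}, the $W_{\bi}$, $\bi\in I_3$, are independent, with $|W_{\bi}|\le1$ and $\bE W_{\bi}=g(U_{\bi})$. Put
\[
y_Q=\|D_QW\|_\infty,\qquad\theta_Q=\|D_Qg\|_\infty,\qquad z_Q=\|D_Q(W-g)\|_\infty.
\]
Then $|y_Q-\theta_Q|\le z_Q$, and the $z_Q$ within one level are independent.

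\begin{lem}\label{oracle}
Fix $j<J$ and write $V=2^{jq}$. For every nonrandom $A\subset\cD_j$,
\[
\bE\Big[\sum_{Q\in\hat A_j}z_Q^2+\sum_{Q\notin\hat A_j}\theta_Q^2\Big]\le5\sum_{Q\notin A}\theta_Q^2+3\pen_j(A)+7\sigma_j^2V^{-3}.
\]
If $\theta_Q\le\sigma_j$ for all $Q\in\cD_j$, then $\bP(\hat A_j\ne\emptyset)\le V^{-3}$.
\end{lem}

\begin{proof}
Drop the index $j$, and let $\Gamma=\max_{A'}\{\sum_{A'}z_Q^2-\pen(A')/4\}\ge0$. By Lemma \ref{ls} and Markov's inequality, for $x\ge0$,
\[
\bP(\Gamma>x\sigma^2)\le e^{-x}\sum_{d=1}^V\binom Vd e^d\Big(\frac{eV}d\Big)^{-6d}\le e^{-x}\sum_{d=1}^V\Big(\frac{eV}d\Big)^{-4d}\le e^{-x}V^{-3}.
\]
Thus $\bE\Gamma\le\sigma^2V^{-3}$. The definition of $\hat A$ gives
\begin{align*}
\sum_{A\setminus\hat A}y_Q^2+\pen(\hat A)&\le\sum_{\hat A\setminus A}y_Q^2+\pen(A)\\
&\le2\sum_{A^c}\theta_Q^2+\tfrac12\pen(\hat A)+2\Gamma+\pen(A).
\end{align*}
Using $\theta_Q^2\le2y_Q^2+2z_Q^2$ on $A\setminus\hat A$, we also have
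\[
\sum_{\hat A}z_Q^2+\sum_{\hat A^c}\theta_Q^2\le\tfrac14\pen(\hat A)+\sum_{A^c}\theta_Q^2+2\sum_{A\setminus\hat A}y_Q^2+\tfrac12\pen(A)+3\Gamma.
\]
By the previous display, the right side is at most $5\sum_{A^c}\theta_Q^2+\frac52\pen(A)+7\Gamma$. This proves the first claim.

If all $\theta_Q\le\sigma$ and $\Gamma=0$, every nonempty $A'$ has $\sum_{A'}y_Q^2\le2\sigma^2|A'|+\pen(A')/2<\pen(A')$. Then $\hat A=\emptyset$, which proves the second claim.
\end{proof}

\begin{prop}\label{smooth}
Let $q/s<\alpha<r+1$ and $N^{-1/2}\le\lambda\le1$. Suppose that $\|g-g_0\|_{B^\alpha_{s,\infty}}\le M_1\lambda$ for some constant function $g_0$. Then the estimator \eqref{ghat} satisfies
\[
\bE\,\|\hat g-g\|_2^2\le C\lambda^2(N\lambda^2)^{-\gamma}.
\]
If $s=\infty$, it also satisfies $\sup_u\bE|\hat g(u)-g(u)|^2\le C\lambda^2\{\log N/(N\lambda^2)\}^\gamma$. The constants depend only on $q,r,\alpha,s$ and $M_1$.
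\end{prop}

\begin{proof}
Write $g_J=\sum_{Q\in\cD_J}\Pi_Qg$. Then
\[
\hat g-g=\Pi_{[0,1]^q}(W-g)+\sum_{j<J}G_j+(g_J-g),\qquad
G_j=\sum_{Q\in\hat A_j}D_QW-\sum_{Q\in\cD_j}D_Qg.
\]
The operators $\Pi_Q$ are uniformly bounded and reproduce polynomials. Hence $\theta_Q$ and $\sup_Q|g-\Pi_Qg|$ are at most $CE_Q$. Put $v=\min(s,2)$. Lemma \ref{approx}, applied to $g-g_0$, and Jensen's inequality give
\[
2^{-jq}\sum_{Q\in\cD_j}\max(\theta_Q,E_Q)^v\le\mu_j^v,\qquad\mu_j=C_2\lambda2^{-j\alpha},
\]
for a constant $C_2$. When $s=\infty$ we may also assume $\max(\theta_Q,E_Q)\le\mu_j$ for all $Q\in\cD_j$. Let $j_*$ be the real number at which $\mu_j=\sigma_j$, and let $\sigma_*$ be the common value. Then
\[
\sigma_*^2\asymp\lambda^2(N\lambda^2)^{-\gamma}\ge1/N.
\]

\emph{Global risk.} We have $\|G_j\|_2^2\le2^{-jq}(\sum_{\hat A_j}z_Q^2+\sum_{\hat A_j^c}\theta_Q^2)$. For $j\le j_*$, Lemma \ref{oracle} with $A=\cD_j$ gives $\bE\|G_j\|_2^2\le C\sigma_j^2$. For $j>j_*$, take $A=\{Q:\theta_Q>\sigma_j\}$ and put
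\[
x_j=(\mu_j/\sigma_j)^v=2^{-(j-j_*)v(\alpha+q/2)}<1.
\]
Then $|A|\le2^{jq}x_j$ and $\sum_{A^c}\theta_Q^2\le2^{jq}\sigma_j^2x_j$. The penalty increases with $|A|$, so
\[
\bE\|G_j\|_2^2\le C\sigma_*^2\,2^{(j-j_*)q}x_j\log(e/x_j)+C2^{-3jq}/N.
\]
Because $\alpha>q/s$, we have $v(\alpha+q/2)>q$. Summing geometric series on both sides of $j_*$ gives $\sum_j(\bE\|G_j\|_2^2)^{1/2}\le C\sigma_*$.

Since $2^{Jq}\asymp N$, the last term of the decomposition satisfies
\[
\|g_J-g\|_2^2\le C2^{-Jq}\Big(\sum_{Q\in\cD_J}E_Q^v\Big)^{2/v}\le C\lambda^2N^{-2\alpha/q+2/v-1}.
\]
This is at most $C\lambda^2N^{-\gamma}$ if $v=2$, and at most $C/N$ if $v=s<2$. In both cases it is at most $C\sigma_*^2$. The first term contributes at most $C/N$ by Lemma \ref{ls}. Minkowski's inequality gives the global bound.

\emph{Pointwise risk.} Let $s=\infty$, and let $Q\in\cD_j$ contain $u$. If $Q\in\hat A_j$, then $|G_j(u)|\le z_Q$. Otherwise $|G_j(u)|\le\theta_Q$, and adding $Q$ to $\hat A_j$ does not increase the criterion. As the penalty is concave in $|A|$, this implies $y_Q^2\le24\sigma_j^2\log(e2^{jq})$. In either case
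\[
|G_j(u)|\le z_Q+C\min(\mu_j,\sigma_j\sqrt{\log N}).
\]
We use this for $j\le j_*$. For $j>j_*$ we use instead $|G_j(u)|\le\mu_j+z_QI(\hat A_j\ne\emptyset)$. By Lemmas \ref{ls} and \ref{oracle} and the Cauchy--Schwarz inequality, the last term has root mean square at most $C\sigma_j2^{-3jq/4}\le CN^{-1/2}2^{-jq/4}$. Also $|g_J(u)-g(u)|\le C\mu_J\le C\sigma_*$. Hence
\begin{align*}
(\bE|\hat g(u)-g(u)|^2)^{1/2}&\le C\sigma_*+C\sum_{j\ge0}\min(\mu_j,\sigma_j\sqrt{\log N})\\
&\le C\lambda\Big(\frac{\log N}{N\lambda^2}\Big)^{\gamma/2}.\qedhere
\end{align*}
\end{proof}

The last two auxiliary results are for the Gaussian model of Theorem \ref{lower}. Number the observations $1,\ldots,n$, and let $\bX$ be the $n\times p$ matrix of covariates. Draw $\beta$ from a prior on $k$-sparse vectors, independently of $\bX$ and the errors. Let $w_{\bX}$ be the conditional density of $\bX\beta+(\xi_1,\ldots,\xi_n)'$ given $\bX$. Its Fisher information matrix for location is
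\[
\cI(\bX)=\int\frac{\nabla w_{\bX}\,(\nabla w_{\bX})'}{w_{\bX}}.
\]

\begin{lem}\label{assouad}
If $\bE\tr\cI(\bX)\le\nu$ for some prior and some $\nu\ge1$, then $R_n^G\ge c\nu^{-\gamma}$.
\end{lem}

\begin{proof}
The score of $w_{\bX}$ is minus a conditional expectation of the error vector. Hence $\tr\cI\le n$, and we may assume $\nu\le n$. For orthogonal $O$ we have $\cI(O\bX)=O\cI(\bX)O'$, and $O\bX$ has the distribution of $\bX$. So $\bE\,\cI(\bX)$ is a multiple of the identity, and the multiple is at most $\nu/n$. For $x\in\bR^n$, integration along a segment and the Cauchy--Schwarz inequality give
\begin{equation}\label{hell}
\bE\int\Big(\sqrt{w_{\bX}(y-x)}-\sqrt{w_{\bX}(y)}\Big)^2dy\le\frac14\,x'\,\bE\,\cI(\bX)\,x\le\frac{\nu\|x\|^2}{4n}.
\end{equation}

Fix a nonzero smooth $\psi$ supported in $(0,1)^q$, with $\int\psi=0$ and $|\psi|\le1$. Let $D=\lceil\nu^{1/(2\alpha+q)}\rceil\le m+1$, and consider
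\[
f_e(u)=c_1D^{-\alpha}\sum_{l\in\{0,\ldots,D-1\}^q}e_l\,\psi(Du-l),\qquad e_l\in\{0,1\}.
\]
We have $\Omega(f_e,\delta)_\infty\le Cc_1D^{-\alpha}\min\{1,(D\delta)^{r+1}\}$, so $f_e\in B^\alpha_{s,t}(M)$ for small $c_1$. Each bump covers at most $2^qn/D^q$ design points.

Average the distribution of the data over the prior. If $e$ and $e'$ differ in one coordinate, \eqref{hell} bounds the squared Hellinger distance between the resulting distributions by $2^qc_1^2\nu D^{-2\alpha-q}$. This is at most $1$ for small $c_1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator of $e$ has maximal expected Hamming loss at least $cD^q$. The bumps have disjoint supports and squared norm $cD^{-2\alpha-q}$. Therefore $R_n^G\ge cD^{-2\alpha}\ge c\nu^{-\gamma}$.
\end{proof}

\begin{prop}\label{fisher}
There are constants $\tau_*$ and $C$, depending only on $\eps$, with the following property. If $1\le k\le(1-\eps)n$ and $\tau\ge\tau_*$, then some prior on $k$-sparse vectors satisfies $\bE\tr\cI(\bX)\le C\max(1,n/\tau^2)$.
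\end{prop}

\begin{proof}
Let $p_0=\lfloor p/k\rfloor$ and $\tau_1=p_0^{k/(n-k)}$. Since $\binom pk\le(2ep_0)^k$, we have $\tau_1\ge(2e)^{-1/\eps}\tau$. Put
\[
\sigma=\min(\tau_1/C_*,\sqrt n),
\]
where $C_*\ge2$ is chosen below. We take $\tau_*$ large in terms of $C_*$ and $\eps$; in particular $\sigma\ge1$.

Take $k$ disjoint blocks of $p_0$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $u/\sqrt k$, where $u$ is uniform on $[1,2]$ and independent of the choice. Set all other coordinates to zero. Call the resulting vector $b$, so that $\|b\|\le2$, and let $\beta=\sigma b$. Define
\[
Z_i=X_i'b+\xi_i/\sigma,\qquad i=1,\ldots,n.
\]
Let $\mathcal F$ be the $\sigma$-field generated by $(X_i,Z_i)$, $i<n$. Given $\mathcal F$, draw $b^*$ from the posterior distribution of $b$, independently of everything else, and put
\[
\Delta^2=\|b-b^*\|^2+2\sigma^{-2}.
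\]
We first show that $\bE\Delta^{-7}\le C$, and then deduce the bound on the information.

\emph{The posterior is spread out.} Let $\ell_b$ be the density of $Z=(Z_1,\ldots,Z_{n-1})$ given $b$ and $X_1,\ldots,X_{n-1}$. Let $\ell$ be its average over the prior. Given $b$ alone, the $Z_i$ are independent centered normal variables of variance at most $5$. Hence $\bP(\|Z\|^2>20n)\le e^{-n/2}$. A ball of radius $R$ in $\bR^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. It follows that, for a small absolute constant $c_2$,
\[
\bP(\ell(Z)<c_2^n)\le e^{-n/2}+c_2^n\operatorname{vol}\{y\in\bR^{n-1}:\|y\|^2\le20n\}\le2e^{-n/2}.
\]

Write $\bP_0$ and $\bE_0$ for the distribution under which $b$ and $b^*$ are independent draws from the prior. Given the covariates, $(b,b^*,Z)$ has density $\ell_b\ell_{b^*}/\ell$ with respect to the product of $\bP_0$ and Lebesgue measure. For fixed $b$ and $b^*$, averaging over the covariates gives the Gaussian integral
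\[
\bE\int\ell_b(y)\ell_{b^*}(y)\,dy=(2\pi\Delta^2)^{-(n-1)/2}.
\]
Separate the events $\Delta>1/2$ and $\ell(Z)<c_2^n$, and use $\Delta^{-1}\le\sqrt n$ on the latter. This gives
\begin{equation}\label{second}
\bE\Delta^{-7}\le2^7+2n^{7/2}e^{-n/2}+c_2^{-n}\,\bE_0\big[\Delta^{-n-6}I(\Delta\le1/2)\big].
\end{equation}

Let $\delta\le1/2$ and suppose $\|b-b^*\|\le\delta$. A block in which $b$ and $b^*$ select different coordinates contributes at least $2/k$ to $\|b-b^*\|^2$. So they select the same coordinate in at least $d=\lceil k(1-\delta^2)\rceil\ge3k/4$ blocks. On any $d$ such blocks, the two vectors of values of $u$ are within $\delta\sqrt k$ of each other. A ball of this radius in $\bR^d$ has volume at most $(5\delta)^d$. Therefore
\begin{align*}
\bP_0(\Delta\le\delta)&\le2^kp_0^{-d}(5\delta)^d\le10^k(\delta/p_0)^{k(1-\delta^2)}\\
&\le20^n\delta^k\tau_1^{-(n-k)(1-\delta^2)},
\end{align*}
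where the last step uses $\delta^{-\delta^2}\le2$.

Split the last term of \eqref{second} into the ranges $\delta/2<\Delta\le\delta$, with $\delta$ a power of two in $[1/\sigma,1/2]$. The term is at most
\[
C_3^n\sum_\delta\delta^{-6}\big(\delta\tau_1^{1-\delta^2}\big)^{-(n-k)},
\]
where $C_3$ is absolute. The function $\delta\mapsto\delta\tau_1^{1-\delta^2}$ is log-concave, so its minimum on $[C_*/\tau_1,1/2]$ is attained at an endpoint. The endpoint values are $C_*\tau_1^{-C_*^2/\tau_1^2}$ and $\tau_1^{3/4}/2$. Both are at least $C_*/2$ when $\tau_*$ is large. The last display is thus at most $2n^3C_3^n(C_*/2)^{-\eps n}$. Choose $C_*$ so that $(C_*/2)^\eps\ge2C_3$. Then $\bE\Delta^{-7}\le C$.

\emph{The information is small.} Let $w$ be the conditional density of $Z_n$ given $\mathcal F$ and $X_n$. It is a normal location mixture whose mixing distribution has compact support. The diagonal entries of $\bE\,\cI(\bX)$ are equal, and $X_i'\beta+\xi_i=\sigma Z_i$. Hence
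\begin{equation}\label{trace}
\bE\tr\cI(\bX)=\frac n{\sigma^2}\,\bE\int\frac{(w')^2}w,
\end{equation}
where primes on functions denote derivatives. Put $H(y)=(1+y^2)w(y)$. Taylor's formula and $H\ge0$ give $(H')^2\le2H\|H''\|_\infty$, an inequality of Glaeser (1963). Since $w'/w=H'/H-2y/(1+y^2)$,
\begin{equation}\label{glaeser}
\int\frac{(w')^2}w\le2\int\frac{H'(y)^2}{(1+y^2)H(y)}\,dy+2\le4\pi\|H''\|_\infty+2.
\end{equation}

Let $Z_n^*=X_n'b^*+\xi^*/\sigma$, where $\xi^*$ is a new standard normal variable. Given $\mathcal F$ and $X_n$, the variables $Z_n$ and $Z_n^*$ are independent with density $w$. So the Fourier transform of $H$ satisfies
\[
\bE|\hat H(x)|^2=\bE\big[(1+Z_n^2)(1+Z_n^{*2})\,e^{\iota x(Z_n-Z_n^*)}\big].
\]
Now condition on $(b,b^*)$, which is independent of $(X_n,\xi_n,\xi^*)$. The pair $(Z_n,Z_n^*)$ is then centered Gaussian with variances at most $5$, and $Z_n-Z_n^*=\Delta G$ with $G$ standard normal. The expectation of $(1+Z_n^2)(1+Z_n^{*2})$ given $G$ is a linear combination of $1,G,\ldots,G^4$ with bounded coefficients. For $l\le4$ we have $|\bE\,G^le^{\iota zG}|\le Ce^{-z^2/4}$. Hence
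\[
\bE|\hat H(x)|^2\le C\,\bE\,e^{-x^2\Delta^2/4}.
\]
By Fourier inversion and the Cauchy--Schwarz inequality,
\[
\bE\|H''\|_\infty^2\le C\int(x^4+x^6)\,\bE|\hat H(x)|^2\,dx\le C\,\bE(\Delta^{-5}+\Delta^{-7})\le C.
\]
With \eqref{trace} and \eqref{glaeser}, this gives $\bE\tr\cI(\bX)\le Cn/\sigma^2\le C\max(1,n/\tau^2)$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{global} and \ref{local}]
Let $\mathcal L(\hat f)$ denote either $\|\hat f-f\|_2^2$ or $(\hat f(u)-f(u))^2$. For every estimator $\hat f^{(L)}$ it is at most $4n^2$. Put
\[
\lambda_*=2^{-L_0}\lambda_0/4,\qquad\lambda_L=\lambda(\hat b_L,\hat\omega_L)\quad(L\ge2).
\]
Assumption \ref{size} gives $n\lambda_*^2=cn\tau^{-2-\eps/2}\ge cn^{\eps/6}$.

\emph{Selection.} Fix $L$ and condition on the observations in $I_1$. By \eqref{key}, the expectation of the average in Step 2 has modulus at most $|\varphi_b(\omega)|$. If $\omega\|f\|_\infty\le1$, its modulus is at least $|\varphi_b(\omega)|/2$. By \eqref{sizes} and Hoeffding's inequality, the probability that some average, for some $L$, differs from its conditional expectation by more than $\lambda_*$ is at most
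\[
4n^2(\log n)\exp\{-cn\lambda_*^2/(\log n)^q\}.
\]
Combine this with Proposition \ref{candidate}. Outside an event of probability at most $\exp(-n^{\eps/7})$, we have $\hat\lambda_{L_0}\ge\lambda_0/2-\lambda_*\ge\lambda_0/4$. The definition of $\hat L$ then gives $\hat\lambda_{\hat L}\ge2^{\hat L}\lambda_*$, and so $\lambda_{\hat L}\ge\hat\lambda_{\hat L}-\lambda_*\ge2^{\hat L-1}\lambda_*$. Consequently
\begin{equation}\label{sumL}
\bE\,\mathcal L(\hat f_n)\le4n^2e^{-n^{\eps/7}}+\sum_{2\le L\le\log n}\bE\big[\mathcal L(\hat f^{(L)})\,I(\lambda_L\ge2^{L-1}\lambda_*)\big].
\end{equation}

\emph{Smoothing.} Fix $L$. The indicator in \eqref{sumL} is determined by the observations in $I_1\cup I_2$ for this $L$. Condition on them and suppose the indicator equals one. Write $\omega=\hat\omega_L$, $\varphi=\varphi_{\hat b_L}(\omega)$ and $\lambda=\lambda_L=\omega|\varphi|$. The $W_{\bi}$, $\bi\in I_3$, are independent with means $g(U_{\bi})$, where $g=\varphi e^{\iota\omega f}$. By (B1) and $\omega\le1$,
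\[
\|g-\varphi\|_{B^\alpha_{s,\infty}}\le|\varphi|\sum_{l\ge1}\frac{(CM\omega)^l}{l!}\le e^{CM}\lambda.
\]
Moreover,
\begin{equation}\label{eff}
N\lambda^2\ge n(2L)^{-q}4^{L-1}\lambda_*^2\ge c\,2^Ln\lambda_*^2\ge cn^{\eps/6}.
\end{equation}
So Proposition \ref{smooth} applies.

\emph{Recovery of the phase.} Each average in Step 4 has at least $cNh_0^q$ terms, and $|\varphi|\ge\lambda$. By \eqref{eff} and Hoeffding's inequality, all these averages are within $|\varphi|/4$ of their expectations, except with probability at most $\exp(-n^{\eps/7})$. By equicontinuity, for large $n$ the values of $g$ at points within $2h_0$ of each other differ by at most $|\varphi|/4$. Outside the exceptional event we therefore have $|\tilde g/g-1|\le1/2$ everywhere.

In that case $\Arg(\tilde g/g)$ is continuous and bounded by $\pi/6$. Two continuous arguments of $\tilde g$ differ by a constant, so
\[
\tilde\vartheta=\vartheta_0+\omega f+\Arg(\tilde g/g),
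\]
where $\vartheta_0$ is an argument of $\varphi$. The function $d=\hat\vartheta-\vartheta_0-\omega f$ thus satisfies $|d|\le7\pi/6$ and $\hat g/g=|\hat g/g|e^{\iota d}$. Where $|d|\le\pi/2$ we have $|\hat g/g-1|\ge|\sin d|$. Elsewhere $\cos d\le0$, so $|\hat g/g-1|\ge1$. In both cases $|d|\le4|\hat g-g|/|\varphi|$.

Since $\int f=0$, the error of $\hat f^{(L)}$ before truncation is $(d-\int d)/\omega$. Truncation does not increase its modulus. Hence, for every $u$,
\[
|\hat f^{(L)}(u)-f(u)|\le\frac4\lambda\big(|\hat g(u)-g(u)|+\|\hat g-g\|_2\big).
\]

\emph{Conclusion.} For the integrated loss, Proposition \ref{smooth} and \eqref{eff} bound the $L$th term of \eqref{sumL} by
\[
C(2^Ln\lambda_*^2)^{-\gamma}+4n^2e^{-n^{\eps/7}}.
\]
Summing over $L$ gives $C(\tau^{2+\eps/2}/n)^\gamma$, which proves Theorem \ref{global}. For the pointwise loss with $s=\infty$, the first term has the additional factor $(\log n)^\gamma$. This proves Theorem \ref{local}.
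\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
For (a), give the first $k$ coordinates of $\beta$ independent $N(0,\sigma^2)$ priors and set the others to zero. Let $\bX_k$ consist of the first $k$ columns of $\bX$. Then $\cI(\bX)=(I_n+\sigma^2\bX_k\bX_k')^{-1}$. Its trace is at most $n$ and tends almost surely to $(n-k)_+$ as $\sigma\to\infty$. For large $\sigma$, Lemma \ref{assouad} therefore applies with $\nu=1+(n-k)_+$.

If $k=0$ or $\tau<\tau_*$, part (b) follows from (a). Otherwise it follows from Lemma \ref{assouad} and Proposition \ref{fisher}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{threshold}]
The two conditions in (i) make $\tau$ bounded for large $n$, so they are sufficient by Theorem \ref{global}. Conversely, suppose $R_n=O(n^{-\gamma})$. Since $R_n\ge R_n^G$, Theorem \ref{lower}(a) gives $n-k\ge cn$ for large $n$. Theorem \ref{lower}(b) then shows that $\tau$ is bounded, so $\log\binom pk=(n-k)\log\tau=O(n)$.

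In (ii), the lower bounds are Theorem \ref{lower}(b). If $\chi<1/2$, Assumption \ref{size} holds for every sufficiently small $\eps$ and all large $n$. Apply Theorem \ref{global} and let $\eps\downarrow0$; the estimator does not depend on $\eps$.
\end{proof}

\end{document}
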